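# THE OPTIMAL VALUE OF THE SCHATTEN $p$-NORM RELAXATION AND A SHARP POWER LAW FOR DISSIPATIVE EXTENDED LYAPUNOV EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Xiu proved that the rank and the Schatten $p$-norms, $0<p\le1$, have a common minimizer $X^*$ among the semidefinite solutions of $AX+XA^\top+WXW^\top+BB^\top=0$, whenever such solutions exist. This paper asks how large the minimum $\|X^*\|_p^p$ can be. Let $\|W\|^2\le\theta<1$, and let $A$ range over a class of matrices with $A+A^\top\preceq-I$ that is closed under direct sums. The worst case of $\|X^*\|_p^p/\|BB^\top\|_p^p$ is computed exactly from its value at $W=0$. For symmetric $A$ of unrestricted condition number, it is finite precisely when $p$ exceeds a threshold $p_*\in(0,1)$, and for a unit vector $B$ the worst-case $k$-th eigenvalue of $X^*$ has exact order $k^{-1/p_*}$. The asymptotics of $p_*$ are found as $\theta\to0$ and as $\theta\to1$. A power law is also proved when $W/\sqrt\theta$ is a random orthogonal matrix, $B$ is a random unit vector, and $A$ is symmetric with a nondegenerate limiting spectral distribution.

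**Key words.** Extended Lyapunov equation, Schatten $p$-norm, Eigenvalue decay, Low-rank approximation, Random orthogonal matrix.

**AMS subject classifications.** 15A24, 15A42, 60B20, 65F45, 90C22.

## 1. Introduction

Semidefinite rank minimization under an extended Lyapunov equation is the problem

$$(P_0)\qquad \min\{\operatorname{rank}(X):\ AX+XA^\top+WXW^\top+BB^\top=0,\ X\in\mathcal S^n_+\},$$

where $A,W\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\mathcal S^n_+$ is the cone of real positive semidefinite matrices. Write $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for the eigenvalues of $X\in\mathcal S_+^n$, continued by zeros. Replacing the rank by $\|X\|_p^p=\sum_k\lambda_k(X)^p$, with $p\in(0,1]$, gives the relaxation $(P_p)$. Luo and Xiu [8] showed that these problems, if feasible, all have the same unique solution $X^*$.

The optimal values carry different information. Already for $W=0$ and $m=1$, the value of a feasible problem $(P_0)$ is $n$ whenever $(A,B)$ is controllable. A bound on the value of $(P_p)$ that does not involve $n$ would nevertheless give $\lambda_k(X^*)=O(k^{-1/p})$, so that $X^*$ is close to a matrix of low rank. We therefore ask: *how large is the optimal value of $(P_p)$, and for which $p$ is it bounded independently of the dimension?*

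The value is unbounded even for $n=1$ without a stability margin. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\theta\in(0,1)$, and

$$A+A^\top\preceq-I,\qquad \|W\|^2\le\theta.\tag{1.1}$$

Every equation with $A+A^\top\prec-\|W\|^2I$ can be scaled to this form. Under (1.1) the equation has exactly one solution, so our question concerns the spectrum of that solution.

For $W=0$ and symmetric $A$, much is known. The eigenvalues of $X^*$ decay geometrically when the condition number of $A$ is bounded [1, 11], and faster than every power without that bound [3, 10]. For $W\ne0$, Benner and Breiten [2] treated $W$ of low rank. Jarlebring, Mele, Palitta and Ringh [4] approximated a truncated Neumann series by matrices whose rank grows exponentially with the number of terms. The closest result is due to Kressner and Uschmajew [6, Theorem 2]. If the operator of the equation is self-adjoint and definite, with condition number $\varkappa$, they bound the relative Frobenius error of rank-$k$ approximation by $O(k^{-\alpha})$, where $\alpha=\log_4\frac{\varkappa+1}{\varkappa-1}$. This exponent tends to zero as $\varkappa$ grows. They single out the extended Lyapunov equation as one for which only partial results exist and exponential decay should not be expected. We know of no published matching lower bound.

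We answer the question as follows. Let $A$ range over a class closed under direct sums, and let $c_p$ be the worst value of $(P_p)$ when $W=0$ and $B$ is a unit vector. Then

$$\sup\frac{\|X^*\|_p^p}{\|BB^\top\|_p^p}=\frac{c_p}{1-\theta^pc_p}$$

if $\theta^pc_p<1$, and the supremum is infinite otherwise. For the class of all symmetric $A$ satisfying (1.1), the equation $\theta^pc_p=1$ has a unique root $p_*\in(0,1)$. For a unit vector $B$, the worst case of $\lambda_k(X^*)$ is then of exact order $k^{-1/p_*}$, where

$$\frac1{p_*}\sim\frac{\log(1/\theta)}{2\log\log(1/\theta)}\quad(\theta\to0),\qquad \frac1{p_*}-1\sim\frac{\log 9}{\log\frac1{1-\theta}}\quad(\theta\to1).$$

Power laws also occur for typical data. Suppose that $W/\sqrt\theta$ is a random orthogonal matrix, $B$ is a random unit vector, and $A$ is symmetric with a limiting spectral distribution other than a point mass. We find the limit of each eigenvalue of $X^*$, and the limit or growth exponent of the value of $(P_p)$ for every $p$.

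Several of our tools are borrowed. The Neumann series is used for the same purpose in [4]. The extremal matrices adapt the shifts on Fock space from dilation theory [12], and their appearance as limits of random matrices is in the spirit of [15]. The equation for $p_*$ and the counting in Theorem 3.3 resemble Moran's treatment of self-similar sets [9].

Section 2 prepares the tools, Section 3 proves the results, and Section 4 discusses their scope.

## 2. Preliminaries

This section decomposes $X^*$ into rank-one matrices and collects facts about symmetric and random coefficients. Put

$$G_A(Y)=\int_0^\infty e^{tA}Ye^{tA^\top}dt.$$

By (1.1), $\|e^{tA}\|^2\le e^{-t}$. Hence $\|G_A(Y)\|\le\|Y\|$, and $\operatorname{tr}G_A(Y)\le\operatorname{tr}Y$ for $Y\succeq0$. The extended Lyapunov equation is equivalent to $X=G_A(BB^\top)+G_A(WXW^\top)$. Its unique solution is therefore

$$X^*=\sum_{j\ge1}Y_j,\qquad Y_1=G_A(BB^\top),\qquad Y_{j+1}=G_A(WY_jW^\top).\tag{2.1}$$

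We use without comment that the eigenvalues of semidefinite matrices are monotone in the semidefinite order and do not increase under compression to a subspace.

**LEMMA 2.1** (Rotfel'd [13]). *Let $f:[0,\infty)\to[0,\infty)$ be continuous and concave with $f(0)=0$. Then $\operatorname{tr}f(X+Y)\le\operatorname{tr}f(X)+\operatorname{tr}f(Y)$ for all $X,Y\in\mathcal S_+^n$.*

By continuity, this extends to convergent series of semidefinite matrices.

For a vector $v$, choose a spectral decomposition $G_A(vv^\top)=\sum_i\lambda_iu_iu_i^\top$. Call the nonzero vectors $\sqrt{\lambda_i}\,u_i$ the *pieces* of $v$. Only $BB^\top$ matters, so we may take the columns of $B$ to be orthogonal. Define a forest whose first generation consists of the pieces of these columns, and in which the children of a node $z$ are the pieces of $Wz$. The *weight* of $z$ is $\ell(z)=\|z\|^2$.

**LEMMA 2.2.** *We have $X^*=\sum_z zz^\top$, summed over all nodes. For every node $z$ and $p>0$, the children $z'$ of $z$ satisfy*

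$$\sum_{z'}\ell(z')^p=\|G_A(Wzz^\top W^\top)\|_p^p,\qquad \sum_{z'}\ell(z')\le\theta\,\ell(z).$$

*Proof.* By linearity and induction, generation $j$ sums to $Y_j$. The identity follows from the definition of the pieces. The inequality follows from its case $p=1$ and $\operatorname{tr}G_A(Y)\le\operatorname{tr}Y$. □

For symmetric $A$, the weights are determined by a measure. Let $\chi_y(t)=e^{-yt/2}\in L^2(0,\infty)$, so that $\langle\chi_x,\chi_y\rangle=2/(x+y)$. For a probability measure $\nu$ on $[1,\infty)$, put

$$H_\nu=\int\chi_y\otimes\chi_y\,d\nu(y),\qquad g_p(\nu)=\sum_i\gamma_i(\nu)^p,$$

where $\gamma_1(\nu)\ge\gamma_2(\nu)\ge\cdots$ are the eigenvalues of the positive operator $H_\nu$. The nonzero ones are also the nonzero eigenvalues of the kernel $2/(x+y)$ on $L^2(\nu)$.

**LEMMA 2.3.** *Let $A$ be symmetric with $-2A\succeq I$.*

(i) *If the unit vector $v$ has spectral measure $\nu$ with respect to $-2A$, then $\lambda_i(G_A(vv^\top))=\gamma_i(\nu)$ for all $i$.*

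(ii) *Let $\mu$ be a probability measure on $[1,\infty)$ with $\gamma_r(\mu)>0$. There are bounded continuous functions $\phi_1,\dots,\phi_r$, orthonormal in $L^2(\mu)$ and independent of $A$, such that*

$$G_A(Y)\succeq\sum_{i=1}^r\gamma_i(\mu)\,\phi_i(-2A)\,Y\,\phi_i(-2A)\qquad\text{for all }Y\succeq0.\tag{2.2}$$

*Proof.* Write $\hat h(y)=\langle h,\chi_y\rangle$, and let $Th=\int_0^\infty h(t)e^{tA}v\,dt=\hat h(-2A)v$. Then $TT^*=G_A(vv^\top)$ and $T^*T=H_\nu$, which proves (i).

For (ii), take orthonormal eigenfunctions $h_i$ of $H_\mu$ and put $\phi_i=\hat h_i/\sqrt{\gamma_i(\mu)}$. These functions are orthonormal because $\int\hat h_i\hat h_j\,d\mu=\langle H_\mu h_i,h_j\rangle$. Bessel's inequality gives $TT^*\succeq\sum_{i\le r}(Th_i)(Th_i)^\top$. This is (2.2) for $Y=vv^\top$, and the general case follows by linearity. □

The next estimate is a version of the usual rational approximation argument; compare [1, 3, 11].

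**LEMMA 2.4.** *For every integer $l\ge0$, we have $\sum_{i>l^2}\gamma_i(\nu)\le4^{-l}$. If $\nu$ is supported in $[1,4^s]$ for an integer $s\ge1$, then also $\sum_{i>sl}\gamma_i(\nu)\le9^{-l}$. For each $p>0$, the function $g_p$ is bounded and weakly continuous. It attains its maximum over the probability measures on $[1,\kappa]$, and over those on $[1,\infty)$.*

*Proof.* Cauchy's determinant formula gives the squared distance from $\chi_y$ to the span of $\chi_{y_1},\dots,\chi_{y_k}$, for distinct $y_j$. Integrating this distance yields

$$\sum_{i>k}\gamma_i(\nu)\le\int\frac1y\prod_{j=1}^k\Big(\frac{y-y_j}{y+y_j}\Big)^2d\nu(y).$$

By continuity, the $y_j$ may coincide. Use each of the points $2\cdot4^j$, $0\le j<s$, exactly $l$ times. The integrand is then at most $9^{-l}$ on $[1,4^s]$ and at most $4^{-s}$ beyond it. This proves the second bound, and $s=l$ proves the first.

With $\chi_\infty=0$, the map $y\mapsto\chi_y\otimes\chi_y$ is norm continuous on the compact interval $[1,\infty]$. Thus $H_\nu$ and each $\gamma_i(\nu)$ depend continuously on $\nu$ in the weak topology. The first bound and dominated convergence give the same for $g_p$. Maxima exist by compactness. A maximizer has no mass at infinity, since removing that mass and renormalizing increases $g_p$. □

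In the *random model*, $n\to\infty$ and the data are as follows.

- The matrices $A=A_n$ are deterministic and symmetric, with $-2A\succeq I$. The empirical eigenvalue distribution of $-2A$ converges weakly to a probability measure $\mu$ on $[1,\infty)$ that is not a point mass.
- $W=\sqrt\theta\,U$, where $U$ is a Haar distributed orthogonal matrix.
- $B=b$ is uniform on the unit sphere and independent of $U$.

"With high probability" means with probability tending to one. Vectors $z_1,\dots,z_k$ are called *queries* if each $z_j$ is a measurable function of $b,Uz_1,\dots,Uz_{j-1}$. Revealing a Haar matrix through queries is a standard device; see [7]. All spectral decompositions below are chosen measurably.

**PROPOSITION 2.5.** *In the random model, fix $\eta>0$ and finitely many bounded continuous functions $f$ on $[1,\infty)$. There is $\delta>0$ such that, for any $k\le\delta n$ queries, the space $F=\operatorname{span}(b,Uz_1,\dots,Uz_k)$ satisfies, with high probability,*

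$$\Big|v^\top f(-2A)v'-v^\top v'\int f\,d\mu\Big|\le\eta\|v\|\|v'\|\qquad\text{for all these $f$ and all }v,v'\in F.\tag{2.3}$$

*If $k$ is fixed, the projection of $b$ onto $\operatorname{span}(Uz_1,\dots,Uz_k)$ tends to zero in probability.*

*Proof.* Construct orthonormal vectors $v_1,\dots,v_k$ with $z_j\in\operatorname{span}(v_1,\dots,v_j)$ by the Gram–Schmidt process. When $z_j$ supplies no new direction, choose one by a fixed measurable rule. Then $v_j$ is determined by $b,Uv_1,\dots,Uv_{j-1}$. By induction, conditionally on these data, $U$ is uniform among the orthogonal matrices with the given values on $v_1,\dots,v_{j-1}$. Hence $Uv_j$ is uniform on the unit sphere orthogonal to $Uv_1,\dots,Uv_{j-1}$.

It follows that $(Uv_1,\dots,Uv_k)$ is a uniform orthonormal frame independent of $b$. The projection of $b$ onto its span has expected squared length $k/n$, which proves the last assertion. Moreover, $F$ lies in the uniformly distributed $(k+1)$-dimensional space $F'=\operatorname{span}(b,Uv_1,\dots,Uv_k)$.

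Let $M$ be symmetric with $\|M\|\le1$, and let $v$ be a uniform unit vector. Concentration on the sphere [14, Theorem 5.1.4] gives

$$\Pr\big(|v^\top Mv-n^{-1}\operatorname{tr}M|>t\big)\le2e^{-cnt^2}$$

with an absolute constant $c>0$. The unit sphere of $\mathbb R^{k+1}$ has a $\frac14$-net of size at most $9^{k+1}$, and the norm of a symmetric form is at most twice its largest absolute value on this net. So the compression of $M-n^{-1}(\operatorname{tr}M)I$ to $F'$ has norm at most $2t$, except with probability at most $2\cdot9^{k+1}e^{-cnt^2}$. Apply this to multiples of the matrices $f(-2A)$, use $n^{-1}\operatorname{tr}f(-2A)\to\int f\,d\mu$, and choose first $t$ and then $\delta$ small enough. □

## 3. Main results

By a *class* we mean a nonempty set $\mathcal C$ of real square matrices of arbitrary orders, each satisfying $A+A^\top\preceq-I$, that is closed under direct sums. Data $(A,W,B)$ are *admissible* if $A\in\mathcal C$, $\|W\|^2\le\theta$ and $B\ne0$. Put

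$$c_p=\sup\{\|G_A(bb^\top)\|_p^p:\ A\in\mathcal C,\ \|b\|=1\}\in(0,\infty].$$

Our worst-case lower bounds rest on the following proposition, in which all nodes of the forest are made orthogonal.

**PROPOSITION 3.1.** *Let $A_0\in\mathcal C$ have order $r$, let $\|b_0\|=1$, and let $\gamma_1,\dots,\gamma_r$ be the eigenvalues of $G_{A_0}(b_0b_0^\top)$. For every integer $D\ge1$ there are admissible data, with $B$ a unit vector, for which the eigenvalues of $X^*$ are*

$$\ell_w=\theta^{j-1}\gamma_{i_1}\cdots\gamma_{i_j},\qquad w=i_1\cdots i_j\in\{1,\dots,r\}^j,\quad 1\le j\le D.\tag{3.1}$$

*Proof.* Let $u_1,\dots,u_r$ be corresponding orthonormal eigenvectors. Let $(e_w)$ be an orthonormal basis indexed by the words of lengths $0,\dots,D-1$. Put $A=I\otimes A_0$, $B=e_\emptyset\otimes b_0$, and

$$W(e_w\otimes u_i)=\begin{cases}\sqrt\theta\,e_{wi}\otimes b_0,&|w|\le D-2,\\0,&|w|=D-1.\end{cases}$$

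The vectors $e_{wi}\otimes b_0$ are orthonormal, so $\|W\|^2\le\theta$. Also

$$G_A(e_we_w^\top\otimes b_0b_0^\top)=\sum_i\gamma_i\,e_we_w^\top\otimes u_iu_i^\top.$$

Induction in (2.1) now gives

$$Y_j=\sum_{|w|=j-1}\sum_{i=1}^r\ell_{wi}\,e_we_w^\top\otimes u_iu_i^\top\quad(j\le D),\qquad Y_j=0\quad(j>D).$$

Thus $X^*$ is diagonal in the basis $e_w\otimes u_i$, with the stated entries. □

**THEOREM 3.2.** *For every class $\mathcal C$ and every $p\in(0,1]$, the supremum over admissible data is*

$$\sup\frac{\|X^*\|_p^p}{\|BB^\top\|_p^p}=\begin{cases}\dfrac{c_p}{1-\theta^pc_p},&\theta^pc_p<1,\\[2mm]\infty,&\theta^pc_p\ge1.\end{cases}$$

*It is unchanged if $B$ is required to be a unit vector.*

*Proof.* Since the columns of $B$ are orthogonal, the first generation of the forest satisfies $\sum\ell(z)^p\le c_p\|BB^\top\|_p^p$. By Lemma 2.2, each new generation multiplies this sum by at most $\theta^pc_p$. Lemma 2.1 therefore gives

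$$\|X^*\|_p^p\le\sum_z\ell(z)^p\le\|BB^\top\|_p^p\sum_{j\ge1}\theta^{p(j-1)}c_p^j.$$

Conversely, the data of Proposition 3.1 have $\|X^*\|_p^p=\sum_{j=1}^D\theta^{p(j-1)}g^j$, where $g=\sum_i\gamma_i^p$. Let $g$ approach $c_p$, and then let $D\to\infty$. □

Call $\mathcal C$ *regular* if $c_p<\infty$ for all $p>0$ and some member of $\mathcal C$ is not a multiple of the identity. There are two basic examples.

(a) For $\kappa\in(1,\infty]$, let $\mathcal C_\kappa$ consist of the symmetric matrices with $I\preceq-2A\preceq\kappa I$, the upper bound being omitted when $\kappa=\infty$. Finitely supported measures are weakly dense. So, by Lemmas 2.3 and 2.4, this class is regular and

$$c_p=\max\{g_p(\nu):\ \nu\text{ a probability measure on }[1,\kappa]\cap\mathbb R\}.\tag{3.2}$$

This is an optimal design problem of the type studied by Kiefer [5].

(b) For $\Lambda>\frac12$, take all $A$ with $A+A^\top\preceq-I$ and $\|A\|\le\Lambda$, normal or not. By [8, Proposition 2.6], $X=G_A(bb^\top)$ satisfies $X=MXM^\top+hh^\top$, with $M=(A-\frac12I)^{-1}(A+\frac12I)$ and $h=(A-\frac12I)^{-1}b$. The inequality $\|(A-\frac12I)v\|^2-\|(A+\frac12I)v\|^2\ge\|v\|^2$ gives $\|h\|\le\|b\|$ and $\|M\|^2\le1-(\Lambda+\frac12)^{-2}$. For $\|b\|=1$, Lemma 2.1 yields $\|X\|_p^p\le(1-\|M\|^{2p})^{-1}$. Hence this class is regular.

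For a regular class, $c_p$ is a finite supremum of convex nonincreasing functions of $p>0$. Thus $\theta^pc_p$ is continuous and strictly decreasing. It is at most $\theta$ at $p=1$. It exceeds $1$ for small $p$, because $G_A(bb^\top)$ has rank at least two when $b$ is not an eigenvector of $A$. There is therefore a unique $p_*=p_*(\theta)\in(0,1)$ with

$$\theta^{p_*}c_{p_*}=1.\tag{3.3}$$

The supremum in Theorem 3.2 is finite exactly when $p>p_*$. Although it is infinite at $p_*$, the corresponding eigenvalue bound still holds there, with no logarithmic loss.

**THEOREM 3.3.** *Let $\mathcal C$ be regular, let $p=p_*$, and put*

$$K=\theta^{-p}\Big(\frac1{1-\theta^p}+\frac1{1-\theta^{1-p}}\Big).$$

(i) *All admissible data satisfy $\lambda_k(X^*)\le(K/k)^{1/p}\|BB^\top\|_p$ for all $k\ge1$.*

(ii) *For every $k\ge1$ there are admissible data, with $B$ a unit vector, such that $\lambda_k(X^*)\ge(64Kc_{p/2}^2\,k)^{-1/p}$.*

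*Proof.* (i) By (3.3) and Lemma 2.2, the sum of $\ell^p$ over the children of $z$ is at most $\ell(z)^p$. Call a set of nodes an antichain if none is an ancestor of another. Induction on the depth shows that every finite antichain, and hence every antichain, satisfies

$$\sum\ell(z)^p\le S:=\theta^{-p}\|BB^\top\|_p^p.$$

Fix $\varepsilon>0$. A child has at most $\theta$ times the weight of its parent. So for each $j\in\mathbb Z$ the nodes with $\theta^{j+1}\varepsilon<\ell(z)\le\theta^j\varepsilon$ form an antichain. On it,

$$\min(\ell(z),\varepsilon)\le\varepsilon^{1-p}\ell(z)^p\cdot\begin{cases}\theta^{j(1-p)},&j\ge0,\\ \theta^{-(j+1)p},&j\le-1.\end{cases}$$

Sum over $j$ and apply Lemma 2.1 with $f(t)=\min(t,\varepsilon)$. This gives

$$\sum_i\min(\lambda_i(X^*),\varepsilon)\le S\varepsilon^{1-p}\Big(\frac1{1-\theta^{1-p}}+\frac1{1-\theta^p}\Big)=K\varepsilon^{1-p}\|BB^\top\|_p^p.$$

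For $\varepsilon=\lambda_k(X^*)>0$ the left side is at least $k\varepsilon$, which proves (i).

(ii) Put $c=c_{p/2}>1$ and $\varepsilon=(64Kc^2k)^{-1/p}<1$. Choose $D$ with $\theta^D\le\varepsilon$. By (3.3), we can choose $A_0,b_0$ so that $s=\sum_i(\theta\gamma_i)^p$ satisfies $\frac12\le s^D\le1$. Take the data of Proposition 3.1, and let $N$ be the number of eigenvalues of $X^*$ exceeding $\varepsilon$.

Put $t_\emptyset=1$ and $t_{wi}=t_w\theta\gamma_i$, so that $t_w=\theta\ell_w$ for $w\ne\emptyset$. The set $\mathcal I=\{w:t_w>\varepsilon\}$ is closed under taking prefixes, and its words have length less than $D$. Let $\partial\mathcal I$ consist of the words $wi\notin\mathcal I$ with $w\in\mathcal I$.

An infinite random word whose independent letters have probabilities $(\theta\gamma_i)^p/s$ has exactly one prefix in $\partial\mathcal I$. Hence $\sum_{w\in\partial\mathcal I}t_w^ps^{-|w|}=1$, and

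$$\frac12\le\sum_{w\in\partial\mathcal I}t_w^p\le\varepsilon^{p/2}\sum_{w\in\partial\mathcal I}t_w^{p/2}\le c\,\varepsilon^{p/2}\sum_{w\in\mathcal I}t_w^{p/2}.$$

Each nonempty $w\in\mathcal I$ supplies an eigenvalue $\ell_w\ge t_w>\varepsilon$. By (i), the last sum is at most

$$1+\sum_{j\le N}\sqrt{K/j}\le1+2\sqrt{KN}.$$

Since $c\,\varepsilon^{p/2}=1/(8\sqrt{Kk})$, we obtain $4\sqrt{Kk}\le1+2\sqrt{KN}$. As $K\ge1$, this forces $N\ge k$. □

For a regular class and a unit vector $B$, the worst-case rank needed to approximate $X^*$ within $\varepsilon$ in the spectral norm is therefore of exact order $\varepsilon^{-p_*}$ as $\varepsilon\to0$. Symmetry of $W$ does not remove this obstruction.

**COROLLARY 3.4.** *Let $\mathcal C$ be regular and $0<p<p_*(\theta/4)$. Then $\|X^*\|_p^p$ is unbounded over admissible data with $W=W^\top$ and $B$ a unit vector. In particular, no uniform bound $\lambda_k(X^*)\le Ck^{-\alpha}$ with $\alpha>1/p_*(\theta/4)$ holds for these data.*

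*Proof.* Choose $A_0,b_0$ so that $g=\sum_i\gamma_i^p$ satisfies $(\theta/4)^pg>1$. In Proposition 3.1, replace $W$ by $\widetilde W=(W+W^\top)/2$, and let $\widetilde Y_j$ be the new terms in (2.1).

Let $P_j$ project onto the span of the $e_w\otimes u_i$ with $|w|=j-1$. These projections commute with $A$, and $P_{j+1}\widetilde W(P_1+\dots+P_j)=\frac12WP_j$. By induction, the range of $\widetilde Y_j$ lies in that of $P_1+\dots+P_j$, and $P_j\widetilde Y_jP_j=4^{1-j}Y_j$. The new solution thus satisfies

$$\|X^*\|_p^p\ge\|P_D\widetilde Y_DP_D\|_p^p=(\theta/4)^{p(D-1)}g^D,$$

which tends to infinity with $D$. For the last assertion, take $p\in(1/\alpha,p_*(\theta/4))$. □

For symmetric $A$ and $W$ satisfying (1.1), the operator of the equation is self-adjoint and definite. So the algebraic decay in [6] cannot in general be improved to decay faster than every power. We next determine the exponent at both ends of the range of $\theta$.

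**THEOREM 3.5.** *Let $\mathcal C=\mathcal C_\kappa$, with $\kappa\in(1,\infty]$ fixed.*

(i) *Put $d=1$ if $\kappa<\infty$ and $d=2$ if $\kappa=\infty$. As $\theta\to0$,*

$$\frac1{p_*}\sim\frac{\log(1/\theta)}{d\,\log\log(1/\theta)}.$$

(ii) *Put $R=9$ if $\kappa\ge3$, and $R=\kappa(\kappa+3)/(\kappa-1)$ otherwise. As $\theta\to1$,*

$$\frac1{p_*}-1\sim\frac{\log R}{\log\frac1{1-\theta}}.$$

*Proof.* (i) We show that $c_p$ has exact order $p^{-d}$ as $p\to0$. By Lemma 2.4,

$$c_p\le\sum_{l\ge0}(2l+1)4^{-lp}=O(p^{-2}).$$

If $\kappa\le4^s$, the same lemma gives $c_p\le s\sum_{l\ge0}9^{-lp}=O(p^{-1})$.

For the lower bound, let $\nu$ be uniform on the points $e^{hj}$, $0\le j<k$. Cauchy's formula gives

$$\prod_{i=1}^k\gamma_i(\nu)=k^{-k}e^{-hk(k-1)/2}\prod_{0\le i<j<k}\tanh^2\frac{h(j-i)}2.$$

Moreover,

$$\sum_{l\ge1}\log\coth\frac{hl}2\le\frac1h\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2}{4h}.$$

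The arithmetic–geometric mean inequality therefore yields

$$g_p(\nu)\ge k\exp\Big(-p\Big[\log k+\frac{hk}2+\frac{\pi^2}{2h}\Big]\Big).$$

If $\kappa=\infty$, take $k=\lceil p^{-2}\rceil$ and $h=p$. Otherwise take $k=\lceil p^{-1}\rceil$ and $h=k^{-1}\log\kappa$. In both cases the exponential factor stays bounded away from zero, as required.

Since every $c_p$ is finite, $\alpha=1/p_*$ tends to infinity as $\theta\to0$. Equation (3.3) reads $\log(1/\theta)=\alpha(d\log\alpha+O(1))$, which implies (i).

(ii) Put $\beta=1-p$. We claim that $c_p>1$ for small $\beta>0$, and that

$$\lim_{\beta\downarrow0}\beta\log(c_p-1)=-\log R.\tag{3.4}$$

The components of $\chi_y$ along and orthogonal to the unit vector $\chi_1$ have squared lengths

$$a(y)=\frac4{(y+1)^2},\qquad a^\perp(y)=\frac{(y-1)^2}{y(y+1)^2}.$$

For $y>1$ we have $(1-a(y))/a^\perp(y)=y(y+3)/(y-1)$. The minimum of this ratio for $1<y\le\kappa$ is $R$, attained at $y_0=\min(\kappa,3)$.

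Take $\nu$ as in (3.2), write $\gamma_i=\gamma_i(\nu)$, and put $\sigma=\sum_{i\ge2}\gamma_i$. Since $\gamma_1\ge\int a\,d\nu$,

$$\gamma_1+R\sigma=R\operatorname{tr}H_\nu-(R-1)\gamma_1\le\int(a+Ra^\perp)\,d\nu\le1.$$

Thus $\gamma_1^p\le1-pR\sigma$. Fix $q\in(0,1)$, let $q<p<1$, and put $\omega=\beta/(1-q)\in(0,1)$. Hölder's inequality gives $\sum_{i\ge2}\gamma_i^p\le\sigma^{1-\omega}c_q^\omega$. Consequently,

$$g_p(\nu)-1\le\sigma^{1-\omega}c_q^\omega-pR\sigma.$$

The right side is nonpositive when $\sigma\ge\sigma_0:=c_q(pR)^{-1/\omega}$. Otherwise it is at most $\sigma_0^{1-\omega}c_q^\omega=pR\sigma_0$. Hence

$$c_p-1\le Rc_q(pR)^{-(1-q)/\beta}.$$

Letting $\beta\to0$ and then $q\to0$ proves the upper bound in (3.4).

For the lower bound, take $\nu=(1-t)\delta_1+t\delta_{y_0}$. Its two nonzero eigenvalues have sum $1-t+t/y_0$ and product $t(1-t)a^\perp(y_0)$. As $t\to0$, it follows that $\gamma_2\sim ta^\perp(y_0)$ and $1-\gamma_1\sim R\gamma_2$. Fix $R'>R$. For small $\beta$, choose $t$ near zero with $\gamma_2=(R')^{-1/\beta}$. Then $\gamma_2^p=R'\gamma_2$, so

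$$c_p-1\ge\gamma_1+\gamma_2^p-1=(R'-R+o(1))(R')^{-1/\beta}.$$

Letting $R'\downarrow R$ completes the proof of the claim.

Because $c_p>1$ for $p$ just below $1$, we have $p_*\to1$ as $\theta\to1$. Then $c_{p_*}-1=\theta^{-p_*}-1\sim1-\theta$, and (3.4) gives (ii). □

Proposition 3.1 tailors $W$ to $A$. Our last theorem shows that a random $W$ produces the same kind of spectrum.

In the random model, write $\gamma_i=\gamma_i(\mu)$. Let $\tau_1\ge\tau_2\ge\cdots$ list, with multiplicity, all positive products $\ell_w=\theta^{j-1}\gamma_{i_1}\cdots\gamma_{i_j}$ with $j\ge1$. As $\mu$ is not a point mass, $\gamma_2>0$. The argument leading to (3.3) gives a unique $p_\mu\in(0,1)$ with

$$\sum_i(\theta\gamma_i)^{p_\mu}=1.$$

**THEOREM 3.6.** *In the random model, the following hold, with all limits in probability.*

(i) *For every fixed $k$, $\lambda_k(X^*)\to\tau_k$.*

(ii) *If $0<q<p_\mu<q'\le1$, there are constants $c,C,\delta>0$ such that, with high probability,*

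$$c\,k^{-1/q}\le\lambda_k(X^*)\le C\,k^{-1/q'}\qquad\text{for all }1\le k\le\delta n.$$

(iii) *If $p_\mu<p\le1$, then*

$$\|X^*\|_p^p\to\frac{g_p(\mu)}{1-\theta^pg_p(\mu)}.$$

*If $0<p\le p_\mu$, then $\|X^*\|_p^p\to\infty$ and $\log\|X^*\|_p^p/\log n\to1-p/p_\mu$.*

*Proof. Step 1: an upper bound for the value.* Fix $p_\mu<q<p\le1$. For $s\in\{p,q\}$, choose $a_s>g_s(\mu)$ with $\theta^sa_s<1$, and put $S_s=a_s/(1-\theta^sa_s)$. By Lemmas 2.3(i) and 2.4, there are finitely many test functions and $\eta>0$ for which (2.3) implies

$$\|G_A(vv^\top)\|_s^s\le a_s\|v\|^{2s}\qquad(v\in F,\ s\in\{p,q\}).\tag{3.5}$$

Take $\delta$ from Proposition 2.5 and put $k=\lfloor\delta n\rfloor$.

Start with the first generation of the forest. Repeat the following $k$ times: select a heaviest node whose children have not been computed, and compute them. Each repetition uses one query. Let $\mathcal T$ be the set of nodes obtained, and let $\mathcal L\subset\mathcal T$ consist of those never selected. With high probability (3.5) holds, and summing by generations gives

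$$\sum_{z\in\mathcal T}\ell(z)^s\le S_s\qquad(s\in\{p,q\}).$$

Each of the $k$ selected nodes is at least as heavy as every node of $\mathcal L$. Hence $\ell(z)^q\le S_q/k$ on $\mathcal L$, and

$$\sum_{z\in\mathcal L}\ell(z)\le S_q(S_q/k)^{(1-q)/q}=O(n^{1-1/q}).$$

The matrix $E=X^*-\sum_{z\in\mathcal T}zz^\top$ is the sum over the proper descendants of $\mathcal L$. By Lemma 2.2, $\operatorname{tr}E=O(n^{1-1/q})$, so

$$\|E\|_p^p\le n^{1-p}(\operatorname{tr}E)^p=O(n^{1-p/q})\to0.$$

Lemma 2.1 gives $\|X^*\|_p^p\le S_p+o(1)$ with high probability. Since $a_p$ may be arbitrarily close to $g_p(\mu)$, we have proved that, in probability,

$$\|X^*\|_p^p\le\frac{g_p(\mu)}{1-\theta^pg_p(\mu)}+o(1)=\sum_k\tau_k^p+o(1)\qquad(p_\mu<p\le1).\tag{3.6}$$

*Step 2: the leading eigenvalues.* Fix $r$ with $\gamma_r>0$ and an integer $D\ge1$. Put $\Phi_i=\phi_i(-2A)$ for $i\le r$, with $\phi_i$ from Lemma 2.3(ii). For words of length at most $D$ in $\{1,\dots,r\}$, define

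$$x_\emptyset=b,\qquad u_{wi}=\Phi_ix_w,\qquad x_w=Uu_w\quad(w\ne\emptyset).$$

These vectors have bounded norms and require a fixed number of queries. Apply Proposition 2.5 to the functions $\phi_i\phi_j$, with $\eta$ arbitrarily small. In probability,

$$u_{wi}^\top u_{w'j}=\delta_{ij}\,x_w^\top x_{w'}+o(1),\qquad\text{and}\qquad b^\top x_w=o(1)\ \text{ if }w\ne\emptyset.$$

For nonempty words, $x_w^\top x_{w'}=u_w^\top u_{w'}$. Induction on the lengths shows that the Gram matrix of the $u_w$ tends to the identity.

Iterating (2.2) in (2.1) gives

$$X^*\succeq\sum_{1\le|w|\le D}\ell_wu_wu_w^\top.$$

For fixed $k$, take $r$ and $D$ large enough that these $\ell_w$ include $\tau_1,\dots,\tau_k$. Then $\lambda_k(X^*)\ge\tau_k-o(1)$. These lower bounds, together with (3.6) for $p=1$, prove (i).

It follows from (i) and (3.6) that $\|X^*\|_p^p\to\sum_k\tau_k^p$ for every $p\in(0,1]$. This sum is infinite exactly when $p\le p_\mu$.

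*Step 3: a lower bound up to indices of order $n$.* Fix $0<q<p_\mu$. Choose $r$ with $\gamma_r>0$ and $\eta\in(0,1)$ so that the numbers $\rho_i=(1-\eta)\theta\gamma_i$ satisfy $\sum_{i\le r}\rho_i^q>1$. Then choose $L$ with

$$\Big(\sum_{i\le r}\rho_i^q\Big)^L>(L+1)^r.$$

Group the words of length $L$ by how often each letter occurs. There are at most $(L+1)^r$ groups. So some group has $M$ words, with a common product $\rho=\rho_{i_1}\cdots\rho_{i_L}$, such that $M\rho^q>1$. In particular $M\ge2$.

For $Z\succeq0$, put

$$\Psi(Z)=\sum_{i\le r}\gamma_i\Phi_iWZW^\top\Phi_i\preceq G_A(WZW^\top).$$

Let $Z_0=\gamma_1\Phi_1bb^\top\Phi_1$. Obtain $Z_{j+1}$ by keeping the $M^{j+1}$ largest terms in a spectral decomposition of $\Psi^L(Z_j)$. By induction, $Z_j\preceq Y_{jL+1}\preceq X^*$.

Computing $\Psi(Z)$ takes $\operatorname{rank}(Z)$ queries and multiplies the rank by at most $r$. Hence $Z_0,\dots,Z_j$ take at most $Lr^LM^j$ queries in total. Apply Proposition 2.5 to the functions $\phi_i\phi_{i'}$, with tolerance $\eta/r$, and run the construction while $Lr^LM^j\le\delta n$. With high probability, the map

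$$J:F^r\to\mathbb R^n,\qquad J(v_1,\dots,v_r)=\sum_i\Phi_iv_i,$$

satisfies $J^\top J\succeq(1-\eta)I$.

Whenever $\Psi$ is applied in this construction, the range of $WZW^\top$ lies in $F$. Thus $\Psi(Z)=JSJ^\top$, where $S=\bigoplus_i\gamma_i(WZW^\top)|_F$. The nonzero eigenvalues of $JSJ^\top$ are those of $S^{1/2}J^\top JS^{1/2}\succeq(1-\eta)S$. Therefore

$$\lambda_k(\Psi(Z))\ge\lambda_k\big(\operatorname{Diag}(\rho_1,\dots,\rho_r)\otimes Z\big)\qquad\text{for all }k.$$

Applying this $L$ times gives $\lambda_{M^{j+1}}(Z_{j+1})\ge\rho\,\lambda_{M^j}(Z_j)$. Also $\lambda_1(Z_0)\ge(1-\eta)\gamma_1$. For all the indices $j$ reached, we conclude that

$$\lambda_{M^j}(X^*)\ge(1-\eta)\gamma_1\rho^j\ge(1-\eta)\gamma_1M^{-j/q}.$$

For $k\le\delta n/(Lr^LM)$, take the least $j$ with $M^j\ge k$. This gives $\lambda_k(X^*)\ge(1-\eta)\gamma_1(Mk)^{-1/q}$, which is the lower bound in (ii).

Finally, (3.6) with $p=q'$ gives the upper bound in (ii), in fact for all $k\le n$. For $p\le p_\mu$, these two bounds place $\|X^*\|_p^p$ between constant multiples of $n^{1-p/q}$ and $n^{1-p/q'}$ with high probability. Letting $q,q'\to p_\mu$ completes (iii). □

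If $\mu$ maximizes (3.2) at $p=p_*$, then $g_{p_*}(\mu)=\theta^{-p_*}>1$. So $\mu$ is not a point mass, and $p_\mu=p_*$. The worst-case exponent for $\mathcal C_\kappa$ is thus the typical exponent for a suitable spectrum of $A$.

For a concrete case, take $\mu=\frac45\delta_1+\frac15\delta_4$. Then $\gamma_1+\gamma_2=0.85$ and $\sqrt{\gamma_1\gamma_2}=0.12$, so $g_{1/2}(\mu)^2=1.09$. At $\theta=100/109$ we have $p_\mu=\frac12$, and the eigenvalues of $X^*$ decay like $k^{-2}$ in the sense of Theorem 3.6(ii). Here $A$ can be taken with only two distinct eigenvalues, in which case the solution for $W=0$ has rank at most two.

## 4. Conclusions

The relaxations $(P_p)$ share their minimizer, but their optimal values undergo a transition in $p$. Under (1.1), for a regular class of matrices $A$, the ratio $\|X^*\|_p^p/\|BB^\top\|_p^p$ is bounded independently of the dimension exactly when $p>p_*$. The same number gives the exact worst-case order of eigenvalue decay. In the random model the transition occurs at $p_\mu$, and below it the value grows like $n^{1-p/p_\mu+o(1)}$.

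Three limitations remain. For symmetric $A$, the constant $c_p$ is given by the variational formula (3.2), and we have no closed form for it. For symmetric $W$, the threshold is only located between $p_*(\theta/4)$ and $p_*(\theta)$, although for $\mathcal C_\kappa$ these are asymptotically equal as $\theta\to0$. Finally, our lower bounds use matrices $A$ with many eigenvalues in a bounded set, so they do not exclude faster decay for discretizations of a fixed operator with compact resolvent.

## REFERENCES

[1] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

[2] P. Benner and T. Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. *Numer. Math.*, 124:441–470, 2013.

[3] L. Grubišić and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems Control Lett.*, 73:42–47, 2014.

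[4] E. Jarlebring, G. Mele, D. Palitta, and E. Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. *Numer. Linear Algebra Appl.*, 25:e2176, 2018. arXiv:1704.02167.

[5] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 2:849–879, 1974.

[6] D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.*, 493:556–572, 2016. arXiv:1406.7026.

[7] Y.M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory*, 67:8264–8272, 2021.

[8] Z. Luo and N. Xiu. Exact relaxation for the semidefinite matrix rank minimization problem with extended Lyapunov equation constraint. *Electron. J. Linear Algebra*, 27, 2014.

[9] P.A.P. Moran. Additive functions of intervals and Hausdorff measure. *Proc. Cambridge Philos. Soc.*, 42:15–23, 1946.

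[10] M.R. Opmeer. Decay of Hankel singular values of analytic control systems. *Systems Control Lett.*, 59:635–638, 2010.

[11] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 40:139–144, 2000.

[12] G. Popescu. Isometric dilations for infinite sequences of noncommuting operators. *Trans. Amer. Math. Soc.*, 316:523–536, 1989.

[13] S.Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. In *Topics in Mathematical Physics*, vol. 3, pp. 73–78. Consultants Bureau, New York, 1969.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 104:201–220, 1991.
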